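# Worst-Case Optimality of the Cambini–Martein Algorithm among Local Pivot Rules

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

A linear fractional problem asks for the maximum of a ratio of two affine functions on a polyhedron. Martos [11] solves it by moving to adjacent vertices with better values, while Charnes and Cooper [6] turn it into a linear program. On a bounded region the two approaches generate corresponding vertices (Wagner–Yuan [15]), so pivot rules for linear programming carry over to Martos's procedure.

On an unbounded region that procedure can end at a non-optimal vertex whose improving edges are all rays. Cambini and Martein [4, 5] avoid this by starting at the minimum of the denominator and prescribing one entering variable at each step. They also restore the equivalence, by imposing the corresponding choice on the linear program. Their rule is a parametric, or shadow, rule in the sense of Gass and Saaty [8], and such rules can take exponentially many steps (Murty [14], Goldfarb [9], Amenta–Ziegler [1]). One may therefore ask whether another rule, from the same start, could be both safe and faster.

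We show that it cannot, for the following class of rules. A rule of *horizon* $h$ knows the objective function and the whole constraint matrix, and may use randomization and unlimited memory and computation. It reads the right-hand side of a constraint only when that constraint is tight within $h$ edges of a vertex already visited. The classical pricing rules have horizon 0, and greatest improvement has horizon 1.

For problems with $n$ variables and $m$ inequalities, and for improving pivots starting at the minimum of the denominator, we prove two results.

- With $n$ additional constraints, every rule of horizon 0 can be forced to match the worst case of the Cambini–Martein algorithm, up to one pivot, or to risk failure (Theorem 3.2).
- If $h\ge1$ and $m\ge 8nh$, every rule of horizon $h$ has a nondegenerate problem which it solves within $T$ pivots with probability at most $T/\lfloor m/(4nh)\rfloor^{\lfloor n/2\rfloor}$ (Theorem 4.2).

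Thus, for fixed $n$ and $h$, the order $m^{\lfloor n/2\rfloor}$ attained by the Cambini–Martein algorithm is optimal. For $m=8n$ and $h\le 1$, exponentially many pivots are needed even to succeed one time in a hundred. Rules that read the entire right-hand side are not covered.

The closest lower bounds for classes of rules concern linear programming. Black [2] treats all shadow rules and steepest edge rules in any norm, Black and Xue [3] treat coherent monotone paths, and Disser, Loho, Maat and Mosis [7] treat deterministic memoryless ranking-based rules. For a class as large as ours, an exponential bound is impossible in linear programming, because the subexponential Random-Facet rule of Kalai [10] and Matoušek–Sharir–Welzl [12] has horizon 0. So the bounds below separate Martos's approach from that of Charnes and Cooper (§ 5).

We borrow three tools. Nearly parallel constraints were used in [2] to create thin normal cones. The polyhedra of § 4 are deformed products in the manner of [1]. Randomized rules are handled by the averaging argument of Yao [16].

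## § 2. Rules of bounded horizon

Consider
$$P:\quad \max f(x)=\frac{cx+c_0}{dx+d_0},\qquad x\in R=\{x\in\mathbb R^n: Ax\le b\},$$
where $n\ge2$, $A$ has $m$ rows, and $D(x)=dx+d_0$ is positive on $R$. Slack variables bring $P$ to standard form. We call $P$ *regular* if:

a) every vertex of $R$ lies on exactly $n$ constraints;

b) $D$ has a unique minimum point $x^0$ on $R$, and $f$ has a unique maximum point;

c) $f$ takes distinct values at distinct vertices, and no function $cx-\lambda dx$ is constant on a two-dimensional face.

Condition c) holds for generic $(c,c_0)$. A *pivot* is a move along a bounded edge to a vertex with a larger value of $f$. Distances between vertices are measured along bounded edges, whether improving or not.

**Definition 2.1.** A *rule of horizon* $h$ starts at $x^0$ and repeatedly chooses an edge at the current vertex. A constraint is *in view* if it is tight at some vertex within distance $h$ of a visited vertex. The choice may depend on $A,c,c_0,d,d_0$, on random bits, on the sequence of bases visited, and on the indices and right-hand sides of the constraints in view. The rule *solves* $P$ if it reaches the optimal vertex by pivots.

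**Remark 2.1.** The matrix and the current basis determine the whole tableau except its right-hand column. The tight constraints determine the current vertex, and hence the reduced costs of $f$. So the rules of Dantzig, Bland, Zadeh and Cunningham, steepest edge, Random-Edge, Random-Facet and the shadow rules all have horizon 0. They keep it if they are modified to avoid rays, since $A$ alone determines which edges are rays.

The *Cambini–Martein algorithm* uses the reduced costs $\bar c_j,\bar d_j$ of the numerator and the denominator. Among the indices with $\bar d_j>0$ it selects the one maximizing $\bar c_j/\bar d_j$. It stops if there is no such index or if the selected edge does not improve $f$. This is a rule of horizon 0, and it solves every regular problem [5, Theorems 2.2–2.4].

Both $D$ and $f$ increase along each edge that it traverses. The edge maximizes $cx-\lambda dx$ on $R$, where $\lambda$ is the selected ratio, and $\lambda>f$ on the edge. By c), the edge is the entire set of maximum points.

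Let $S(n,m)$ be the largest number of pivots made by this algorithm on a regular problem with $n$ variables and at most $m$ constraints. The upper bound theorem [13] gives $S(n,m)=O(m^{\lfloor n/2\rfloor})$ for fixed $n$.

We shall use the Charnes–Cooper transformation in both directions. Put the origin at $x^0$ and scale so that $D=1+dx$. Then set
$$w=\frac{x}{D(x)},\qquad t(w)=1-dw=\frac1{D(x)},\qquad x=\frac{w}{t(w)}. \tag{2.1}$$
A function $g$ is affine in $w$ exactly when $g/t$ is affine in $x$. In particular, $f$ becomes an affine function $p(w)$. Faces correspond to faces, and rays become segments with one end on $t=0$.

Conversely, let $p,t,g_1,\dots,g_m$ be affine functions such that
$$Q=\{w\in\mathbb R^n: g_1\ge0,\dots,g_m\ge 0,\ t\ge0\} \tag{2.2}$$
is a full-dimensional polytope on which $t$ has a unique maximum point $u$. Put the origin at $u$ and scale so that $t(u)=1$. Then (2.1) gives a linear fractional problem with objective $p$ and region $R_Q=\{x: g_i/t\ge0,\ i=1,\dots,m\}$, and $u$ is its starting vertex.

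The denominator is positive on $R_Q$. Indeed, a point of $R_Q$ with $D=0$ would be a direction in which $Q$ is unbounded. From now on we identify $R_Q$ with the part of $Q$ where $t>0$.

## § 3. Hiding the optimal solution

Let $Q$, $p$, $t$ and $u$ be as in (2.2), and assume the following.

(A) At every point of $Q$ with $t>0$, the vanishing $g_i$ have linearly independent gradients.

(B) A point $\eta$ is given with $t(\eta)=0$ and $g_i(\eta)>0$ for all $i$.

(C) A nonempty set $Z$ of edges of $Q$ is given. On each $z\in Z$ the function $t$ is positive and $p$ is not constant, and $z$ is the set of maximum points of $p+\mu_z t$ on $Q$ for some $\mu_z>0$. A point $w_z$ is given in the relative interior of $z$, with $p(w_z)<p(\eta)$.

The *tail* of $z$ is its endpoint with smaller $p$. Define
$$\pi=p-p(\eta),\qquad \kappa_z=-\frac{\pi(w_z)}{t(w_z)}>0,\qquad s_z=\pi+\kappa_z t .$$
The hyperplane $s_z=0$ passes through $w_z$ and $\eta$. We cut $Q$ by $n-1$ hyperplanes very close to it. The effect is that the optimum can be reached only by entering the cut along $z$.

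**Theorem 3.1.** Under (A), (B) and (C) there are regular problems $P_z$, $z\in Z$, whose regions are obtained from $R_Q$ by adding $n$ constraints. They all start at $u$. They have the same data, except for the right-hand sides of $n-1$ of the added constraints. Moreover:

i) Every vertex of $Q$ with $s_z<0$, in particular $u$, satisfies the added constraints of $P_z$ strictly.

ii) Consider any sequence of pivots from $u$ to the optimum of $P_z$. Its first vertex on an added constraint lies on $z$ and is reached from the tail of $z$. Up to that tail, the sequence follows edges of $Q$ and $p$ never decreases.

**Proof:** *The unperturbed cut.* Since $\eta\notin z$, we have $p(\eta)<p(w_z)+\mu_zt(w_z)$, that is, $\kappa_z<\mu_z$. For $w\in Q$ write $\Delta p=p(w)-p(w_z)$ and $\Delta t=t(w)-t(w_z)$. Then
$$s_z(w)=\Delta p+\kappa_z\Delta t,\qquad \Delta p+\mu_z\Delta t\le0, \tag{3.1}$$
and the inequality is an equality exactly on $z$. Hence $s_z<0$ wherever $\Delta t>0$, in particular at $u$ and at the tail of $z$. At the other endpoint of $z$ we have $s_z>0$.

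Suppose that $s_z(w)\ge0$ and $\Delta p\le0$. The first relation in (3.1) gives $\Delta t\ge0$, and we have just excluded $\Delta t>0$. So $\Delta t=\Delta p=0$. Then $w\in z$, and therefore $w=w_z$.

The union of the edges of $Q$ other than $z$ is compact and does not contain $w_z$. Hence there is $\gamma>0$ such that, for every $z\in Z$,
$$\min\{s_z(w),\ p(w_z)-p(w)\}\le-2\gamma\quad\text{on all edges of $Q$ other than } z. \tag{3.2}$$
We also take $\gamma$ smaller than every nonzero value of any $|s_z|$ at a vertex of $Q$.

*The hidden constraints.* Regard $\pi$ and $t$ as linear forms in $w-\eta$. They are independent. Otherwise $p+\mu_zt$ would be an affine function of $t$, and its set of maximum points would be $\{u\}$, $Q$, or the face $t=0$, rather than $z$.

Complete $\pi,t$ to a basis with forms $\ell_1,\dots,\ell_{n-2}$, and put $\ell_{n-1}=-(\ell_1+\dots+\ell_{n-2})$. For $\varepsilon>0$ let $a_j=\pi+\varepsilon\ell_j$. Then $a_1,\dots,a_{n-1},t$ is a basis, and $\sum_j a_j=(n-1)\pi$. We add the constraints
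$$a_j-\beta_j^z\,t\le0,\qquad j=1,\dots,n-1. \tag{3.3}$$
In the variable $x$ they read $a_j/t\le\beta^z_j$, so only their right-hand sides depend on $z$. Let $Q_z$ be the part of $Q$ satisfying (3.3).

Start with $\beta_j^z=a_j(w_z)/t(w_z)$. For small $\varepsilon$, each left-hand side in (3.3) differs from $s_z$ by less than $\gamma$ on $Q$. Also $\sum_j\beta_j^z<0$.

All the constraints (3.3) are tight on a line through $\eta$, which meets $Q$ in a segment $[y_z,\eta]$. For the present values of $\beta^z$ we have $y_z=w_z$, because $p+\mu_zt$ increases from $\eta$ to $w_z$ and is maximal there. By (B), the point $y_z$ depends continuously on $\beta^z$.

Now replace $\beta^z$ by a nearby generic vector. The approximation within $\gamma$ and the inequality $\sum_j\beta_j^z<0$ remain true, and
$$p(y_z)<p(w_z)+\gamma. \tag{3.4}$$
By (A) and genericity, every vertex of $Q_z$ with $t>0$ lies on exactly $n$ constraints.

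*The last constraint.* Summing (3.3) gives $(n-1)\pi\le(\sum_j\beta_j^z)\,t\le0$ on $Q_z$. If $\pi=0$, then $t$ and all the $a_j$ vanish. So $\eta$ is the unique maximum point of $p$ on $Q_z$.

By (B), $\eta$ lies on exactly $n$ constraints. Of its $n$ edges, one is $[y_z,\eta]$ and the others lie in $t=0$.

Choose $\delta>0$ so that $\pi<-\delta$ at every vertex other than $\eta$ of every $Q_z$. Add the constraint $\pi+\delta\le t$, which is the same for all $z$. It removes only the vertex $\eta$, and it creates one new vertex on each edge at $\eta$. At these vertices $\pi=t-\delta$.

Thus the new vertex $v_z$ on $[y_z,\eta]$ is the unique maximum point of $p$. It is nondegenerate. In the space of $x$ its only neighbour is $y_z$, since its other edges are rays.

Finally, perturb the objective $p$ generically, by the same amount for all $z$. Take the perturbation so small that it preserves all strict inequalities between values of $p$ at vertices of the finitely many polytopes above. This defines regular problems $P_z$, and no pivot in them decreases $p$.

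*The two properties.* Property i) follows from the choice of $\gamma$ and $\delta$.

For ii), note that every sequence of pivots to $v_z$ passes through $y_z$. Let $x$ be its first vertex on an added constraint. Then $x$ occurs no later than $y_z$, so $p(x)\le p(y_z)$. The earlier vertices are vertices of $Q$, so $x$ lies on an edge $e$ of $Q$.

One of the constraints (3.3) is tight at $x$, which gives $s_z(x)>-\gamma$. If $e\ne z$, then (3.2) and (3.4) give
$$p(x)\ge p(w_z)+2\gamma>p(y_z),$$
a contradiction. Hence $e=z$. The preceding vertex is the tail, since the other endpoint of $z$ violates (3.3). ∎

We call (3.3) the *hidden* constraints. Fix a rule and its random bits. Its *reference run* is obtained by giving it the data common to all the $P_z$, together with what it would have in view in $R_Q$. This run does not depend on $z$. **On $P_z$, the rule makes the choices of the reference run until a hidden constraint comes into view**, because until then it receives the same information.

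**Theorem 3.2.** Let $S=S(n,m)\ge2$. For every rule of horizon 0 and every $T$, there is a regular problem with $n$ variables and at most $m+n$ constraints which the rule solves within $T$ pivots with probability at most $T/(S-1)$.

**Proof:** Take a regular problem on which the Cambini–Martein algorithm visits $x^0,\dots,x^S$. Let $o$ be the midpoint of the last edge. The set $R\cap\{D\le D(o)\}$ is bounded, since $D$ has a unique minimum point.

Let $Q$ be the image of this set under (2.1), with $p=f$ and with $t$ now denoting $1/D-1/D(o)$. Then $Q$ has the form (2.2) and satisfies (A). The level $D=D(o)$ contains interior points of $R$ arbitrarily close to $o$. Choose one of them, with $f>f(x^{S-1})$, as $\eta$.

Let $Z$ consist of the first $S-1$ edges of the path, and let $w_z$ be any relative interior point of $z$. For each $z\in Z$ there are $\lambda$ and $K$ such that
$$cx+c_0-\lambda D(x)\le K\quad\text{on } R,$$
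with equality exactly on $z$. Since $\lambda>f$ on $z$, we have $K<0$. Dividing by $D$ shows that $z$ is the set of maximum points of $p-Kt$. So (C) holds, and Theorem 3.1 applies.

Fix the random bits. By ii), the rule can solve $P_z$ within $T$ pivots only if $z$ is among the first $T$ edges chosen in the reference run. So it does so for at most $T$ of the $S-1$ edges $z$. Averaging over the random bits, some $P_z$ is solved within $T$ pivots with probability at most $T/(S-1)$. ∎

**Remark 3.1.** Suppose that a rule of horizon 0 solves each of these problems with probability 1. Then its reference run almost surely traverses every edge of $Z$, and it does so in the order of increasing $p$. These edges form a path starting at $x^0$. So, on the problem belonging to the last of them, the first $S-1$ choices of the rule are exactly those of the Cambini–Martein algorithm.

## § 4. Looking ahead

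A rule with positive horizon might find the hidden constraints from afar, before it is too late to reach $z$. We now construct regions where this can help with at most one edge $z$ at each vertex.

Fix $h\ge1$. Let $C$ be a nondegenerate unbounded polyhedron with vertices, and let $p,q$ be affine functions. Let $Z$ be a set of bounded edges, with a number $\theta_z$ for each $z\in Z$. We say that $z$ is *open at the vertex* $x$ if both of the following hold:

1. the tail of $z$ can be reached from $x$ by an edge path on which $p$ never decreases;
2. some vertex within distance $h$ of $x$ has $p>\theta_z$.

**Theorem 4.1.** For all integers $h,B,k\ge1$ there are such data in $\mathbb R^{2k}$, with at most $k(2B(h+1)+3)$ constraints and with $|Z|=B^k$, for which:

i) $0\le p\le1$ on $C$, and $q$ has a unique minimum point on $C$.

ii) Each $z\in Z$ is the set of minimum points of $q-\nu_zp$ for some $\nu_z\in(0,1)$. The number $\theta_z$ is interior to the interval $p(z)$, and is not the value of $p$ at any vertex.

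iii) At each vertex, at most one edge of $Z$ is open.

**Proof:** For $k=1$ take $C=\{(p,q):0\le p\le1,\ q\ge\varphi(p)\}$. Here $\varphi$ is the piecewise linear interpolant of $p^2/2$ at the points $i/(Bh)$, $i=0,\dots,Bh$.

For $b=0,\dots,B-1$, put in $Z$ the edge from vertex $bh$ to vertex $bh+1$, and let $\theta_z$ be the value of $p$ at its midpoint. This edge is open at vertex $i$ only if $i\le bh\le i+h-1$, which determines $b$. Properties i) and ii) are immediate.

Suppose now that $C$ has been constructed for $k$. Choose $\delta,\varepsilon>0$ such that
$$h\delta<1,\qquad h\delta<|\theta_z-p(x)|,\qquad h\varepsilon<\nu_z \tag{4.1}$$
for every $z\in Z$ and every vertex $x$.

*The layers.* For $b=0,\dots,B-1$ in turn, list the following block of $2h+2$ affine functions on $C$, each with a weight.

| layer | function | weight |
|---|---|---|
| approach, $i=1,\dots,h$ | $5b+p+i\delta$ | $\varepsilon$ |
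| marked | $5b+2+p$ | $1$ |
| exit, $i=1,\dots,h$ | $5b+2+p+i\delta$ | $\varepsilon$ |
| return | $5b+5-p$ | $1+2h\varepsilon$ |

Call the functions $L_1,\dots,L_r$ and the weights $\lambda_1,\dots,\lambda_r$, where $r=2B(h+1)$. Put $L_0=0$ and $L_{r+1}=5B+1$. Then $L_0<L_1<\dots<L_{r+1}$ at every point of $C$. In the sum of $\lambda_jL_j$ over a complete block, the coefficient of $p$ is zero.

Let $C'$ be the set of points $(w,p',q')$ with $w\in C$, $0\le p'\le5B+1$ and
$$q'\ge q(w)+p'+\sum_{j=1}^r\lambda_j\max\{0,\ p'-L_j(w)\}. \tag{4.2}$$
Since the $L_j$ are ordered, (4.2) is equivalent to the $r+1$ linear inequalities
$$q'\ge q(w)+p'+\sum_{j=1}^{i}\lambda_j\,(p'-L_j(w)),\qquad i=0,\dots,r.$$
So we have added two variables and $r+3$ constraints.

For fixed $w$, the section of $C'$ is an unbounded polygon with vertices at $p'=L_0(w),\dots,L_{r+1}(w)$. Each of these vertices lies on exactly two of the new constraints, and these two do not depend on $w$. Hence $C'$ is nondegenerate and is combinatorially the product of $C$ and this polygon.

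The vertices of $C'$ are the pairs $(x,j)$, with $x$ a vertex of $C$ and $0\le j\le r+1$, and at such a vertex $p'=L_j(x)$. A bounded edge either changes the layer $j$ by one, or keeps $j$ and follows a bounded edge of $C$.

Let $Z'$ consist of the edges $(z,j)$, where $z\in Z$ and $j$ is the marked layer of some block $b$. Give $(z,j)$ the number $\theta'=5b+2+\theta_z$. Then $|Z'|=B|Z|$. We verify the three properties for $p',q'$, apart from a final rescaling.

*Property i).* By (4.2), $q'$ is minimal only when $p'=0$, $w$ minimizes $q$, and (4.2) is tight.

*Property ii).* For $(z,j)\in Z'$ put
$$\nu'=1+\sum_{1\le i<j}\lambda_i+(\nu_z-h\varepsilon).$$
Since $0<\nu_z-h\varepsilon<1=\lambda_j$, the number $\nu'$ lies strictly between the slopes of the two polygon edges at $p'=L_j(w)$. So, for fixed $w$, the function $q'-\nu'p'$ is minimal only at that polygon vertex. Its value there is
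$$q(w)-\sum_{1\le i<j}\lambda_iL_i(w)-(\nu_z-h\varepsilon)L_j(w)=q(w)-\nu_zp(w)+\text{constant}.$$
Here the complete blocks contribute nothing to the coefficient of $p$, and the approach layers of block $b$ contribute $h\varepsilon$. Thus the set of minimum points is exactly $(z,j)$.

A vertex with $5b+2<p'<5b+3$ belongs to the marked layer or an exit layer of block $b$. By (4.1), its value of $p'$ is not $\theta'$.

*Property iii).* Let $(z,j)$, in block $b$, be open at $(x,i)$. A path on which $p'$ never decreases cannot lower the layer, so $i\le j$.

Let $(y,l)$ be a vertex within distance $h$ of $(x,i)$ with $p'>\theta'$. All layers before $j$ have $p'<5b+2$, so $l\ge j$. Since $|l-i|\le h$, we obtain
$$j-h\le i\le j\le l\le j+h.$$
In particular, $i$ is an approach layer or the marked layer of block $b$. Therefore $i$ determines $b$.

At $(y,l)$ we have $p'=5b+2+p(y)+(l-j)\delta$, so (4.1) gives $p(y)>\theta_z$. Moreover, $y$ is within distance $h$ of $x$ in $C$.

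The path from $(x,i)$ to the tail of $(z,j)$ stays in the layers $i,\dots,j$. In each of these, $p'$ equals $p$ plus a constant. So the path projects to a path in $C$, from $x$ to the tail of $z$, on which $p$ never decreases.

Hence $z$ is open at $x$. By induction, $x$ determines $z$.

It remains to divide $p'$ and the numbers $\theta'$ by $5B+1$, and to divide $q'$ by a constant large enough to bring all the slopes $\nu'$ into $(0,1)$. ∎

**Theorem 4.2.** Let $n\ge2$, $h\ge1$ and $m\ge8nh$. For every rule of horizon $h$ and every $T$, there is a regular problem with $n$ variables and at most $m$ constraints which the rule solves within $T$ pivots with probability at most
$$\frac{T}{\left\lfloor m/(4nh)\right\rfloor^{\lfloor n/2\rfloor}}.$$

**Proof:** Apply Theorem 4.1 with $k=\lfloor n/2\rfloor$ and $B=\lfloor m/(4nh)\rfloor\ge2$. If $n$ is odd, add a variable $\xi\ge0$ and replace $q$ by $q+\xi$. This preserves the graph and all three properties.

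By property i) of Theorem 4.1, along every nonzero recession direction of $C$ the function $p$ is constant and $q$ increases. For a large number $M$ put
$$t=M-q,\qquad Q=C\cap\{t\ge0\}.$$
Then $Q$ is a polytope satisfying (A), and its vertices with $t>0$ are exactly those of $C$.

Choose an interior point of $C$ whose value $\bar p$ of $p$ exceeds every $\theta_z$. Move it along a recession direction to the level $t=0$, and call the result $\eta$. This point satisfies (B), and $p(\eta)=\bar p$ does not depend on $M$.

Let $w_z$ be the point of $z$ with $p=\theta_z$. Then (C) holds with $\mu_z=1/\nu_z$, and
$$s_z=p-\bar p+(\bar p-\theta_z)\,\frac{t}{t(w_z)}.$$
At each vertex $x$ of $C$, the value $s_z(x)$ tends to $p(x)-\theta_z$ as $M\to\infty$. Fix $M$ so large that $s_z(x)<0$ whenever $p(x)<\theta_z$.

If a ray of $C$ starts at such a vertex, then at its point with $t=0$ we have $s_z=p(x)-\bar p<0$. So, by property i) of Theorem 3.1, the added constraints of $P_z$ cut neither these rays nor the edges joining two vertices with $p<\theta_z$. Consequently:

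$(*)$ If all the vertices of $C$ within distance $h$ of $x$ have $p<\theta_z$, then no hidden constraint of $P_z$ is tight within distance $h$ of $x$.

Fix the random bits, and suppose that the rule solves $P_z$ within $T$ pivots. Let $x$ be the first visited vertex from which a hidden constraint is in view.

By property ii) of Theorem 3.1, the run passes through the tail of $z$. Since $h\ge1$, a hidden constraint is in view there. So $x$ occurs no later than that tail, and it is one of the first $T$ vertices of the reference run.

The portion of the run from $x$ to the tail gives condition 1 in the definition of an open edge. Statement $(*)$ gives condition 2. Hence $z$ is open at $x$.

By property iii) of Theorem 4.1, at most $T$ edges are open at the first $T$ vertices of the reference run. So at most $T$ of the $B^k$ problems are solved within $T$ pivots. Averaging over the random bits gives the stated probability.

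Finally, since $Bh\ge2$, the number of constraints is at most
$$k(2B(h+1)+3)+1+n\le k(4Bh+7)\le8kBh\le m. \qquad ∎$$

**Corollary 4.3.** Consider rules of horizon $h$ that solve every regular problem with probability at least $1/100$. Let $T(n,m)$ be the least number of pivots within which such a rule can guarantee this probability on all regular problems with $n$ variables and at most $m$ constraints.

i) For fixed $n\ge2$ and $h\ge0$, we have $T(n,m)=\Theta(m^{\lfloor n/2\rfloor})$, and the Cambini–Martein algorithm attains this order.

ii) For $h\ge1$ and $n=\lfloor m/(8h)\rfloor\ge2$, we have $T(n,m)\ge2^{\lfloor m/(16h)\rfloor}/100$. This is exponential in $m$ for fixed $h$, and superpolynomial whenever $h=o(m/\log m)$.

**Proof:** A rule of horizon 0 is also a rule of horizon 1. So the lower bounds follow from Theorem 4.2. The upper bound in i) is the estimate of $S(n,m)$ in § 2. ∎

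**Remark 4.1.** The decisive edge is not far from the start. To reach the tail of $z$, raise the outermost layer to the marked layer containing $z$, and repeat inside that layer. This takes fewer than $m$ pivots, each of which strictly increases $p$. The difficulty lies in knowing which edge to aim for.

## § 5. On the equivalence

Let $P_L$ be the Charnes–Cooper linear program of $P$. Its feasible set is the polytope (2.2), including the face $t=0$.

On a linear program with $n$ variables and $O(n)$ inequalities, Random-Facet makes $2^{O(\sqrt{n\log n})}$ pivots in expectation [10, 12], with degeneracy resolved lexicographically. It chooses the entering variable from the signs of the reduced costs and its own history. When $R$ is bounded, it therefore gives a rule of horizon 0 for $P$ with the same bound. When $R$ is unbounded, it still solves $P_L$ within that bound, but it may pass through $t=0$.

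The equivalence in [5] rests on the fact that, under the entering criterion used there, $t$ leaves the basis only when an optimal solution of $P_L$ is reached (Remark 3.2 of that paper). We can now determine the cost of this property.

**Theorem 5.1.** Consider a simplex rule for $P_L$ that starts at the image of $x^0$. Suppose that, as long as $t>0$, it uses only the information available to a rule of horizon 1. Suppose also that it never moves to a non-optimal vertex with $t=0$. Then, for every $n\ge2$ and every $T$, there is a regular problem with $n$ variables and at most $8n$ constraints for which it solves $P_L$ within $T$ pivots with probability at most $T/2^{\lfloor n/2\rfloor}$.

**Proof:** In the problems of Theorem 4.2, the unique optimal vertex of $P_L$ has $t>0$. So the rule never visits $t=0$, and by (2.1) it is a rule of horizon 1 for $P$. Apply Theorem 4.2 with $h=1$ and $m=8n$. ∎

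## § 6. Concluding Remarks

On unbounded regions, the parametric choice of Cambini and Martein is essentially the best possible in the worst case among improving rules of bounded horizon started at the minimum of the denominator. Memory, randomization and a constant probability of failure do not change the order of the bound in fixed dimension. Nor do they avoid an exponential bound when $m$ is proportional to $n$ and large enough for Theorem 4.2. The Charnes–Cooper approach does avoid that bound, but a local rule can do so only by visiting non-optimal points at infinity.

The hard problems in each family differ only in $n-1$ right-hand sides. So the proofs also apply to rules that are told all the other entries of $b$ in advance. They give no bound for rules that read all of $b$, and we have not estimated the encoding length of the coefficients. We leave open whether a bound exponential in $m$ persists when the horizon is proportional to $m$.

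## References

[1] Amenta N. - Ziegler G.M.: "Deformed Products and Maximal Shadows of Polytopes", Contemporary Mathematics, vol. 223, pp. 57-90, 1999.

[2] Black A.E.: "Exponential Lower Bounds for Many Pivot Rules for the Simplex Method", arXiv:2403.04886, 2024.

[3] Black A.E. - Xue L.: "Any Proof of Polynomial Hirsch Must be Completely Incoherent", arXiv:2607.11628, 2026.

[4] Cambini A. - Martein L.: "A Modified Version of Martos's Algorithm", Methods of Operations Research, vol. 53, pp. 33-44, 1986.

[5] Cambini A. - Martein L.: "Equivalence in Linear Fractional Programming", Report n. 28, Dep. of Statistics and Applied Mathematics, University of Pisa, 1989.

[6] Charnes A. - Cooper W.W.: "Programming with Linear Fractional Functionals", Naval Research Logistics Quarterly, vol. 9, pp. 181-186, 1962.

[7] Disser Y. - Loho G. - Maat M. - Mosis N.: "Lower Bounds for Ranking-Based Pivot Rules", arXiv:2512.16684, 2025.

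[8] Gass S. - Saaty T.: "The Computational Algorithm for the Parametric Objective Function", Naval Research Logistics Quarterly, vol. 2, pp. 39-45, 1955.

[9] Goldfarb D.: "Worst Case Complexity of the Shadow Vertex Simplex Algorithm", Technical Report, Columbia University, 1983.

[10] Kalai G.: "A Subexponential Randomized Simplex Algorithm", Proc. 24th ACM Symposium on Theory of Computing, pp. 475-482, 1992.

[11] Martos B.: "Hyperbolic Programming", Naval Research Logistics Quarterly, vol. 11, pp. 135-155, 1964.

[12] Matoušek J. - Sharir M. - Welzl E.: "A Subexponential Bound for Linear Programming", Algorithmica, vol. 16, pp. 498-516, 1996.

[13] McMullen P.: "The Maximum Numbers of Faces of a Convex Polytope", Mathematika, vol. 17, pp. 179-184, 1970.

[14] Murty K.G.: "Computational Complexity of Parametric Linear Programming", Mathematical Programming, vol. 19, pp. 213-219, 1980.

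[15] Wagner H.M. - Yuan J.S.C.: "Algorithmic Equivalence in Linear Fractional Programming", Management Science, vol. 14, pp. 301-306, 1968.

[16] Yao A.C.: "Probabilistic Computations: Toward a Unified Measure of Complexity", Proc. 18th IEEE Symposium on Foundations of Computer Science, pp. 222-227, 1977.
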